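# Counterfactual Resimulation by Coin Tossing

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual resimulation, introduced by Laurent, Yang and Fontana, samples what a trace of a rule-based model would have been had certain events been blocked. The difficulty in proving it correct is that a family of Poisson processes must be conditioned on an observation of probability zero. We reduce this to conditioning fair coins on an event of positive probability, by doubling all rates and coloring the points at random. The result is a short, complete correctness proof with no densities, integrals or stopping-set theory. It covers every measurable intervention, including those chosen after seeing the trace, provided the factual trace has finitely many events in bounded time. We also shorten the proof that enablement and prevention explain all counterfactual dependencies, for non-explosive traces whose events have effects determined by the sites they test.

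## 1 Introduction

Rule-based languages such as Kappa [Danos *et al.*, 2007] describe a molecular system by local rewriting rules that fire at random times. Given a simulated trace, one may ask how it would have continued without one of its events. Laurent *et al.* [2018] make this question precise by adapting the counterfactuals of Pearl [2009], and answer it with an algorithm called *counterfactual resimulation*. Their main result (Theorem 1) is that the algorithm samples the intended conditional distribution. A companion result (Theorem 2) traces every event lost under an intervention back to a blocked event.

Prior work handles the conditioning in three ways. The original argument (i) computes the law of one waiting time, taking the necessary conditional independence for granted. For closely related samplers, other authors (ii) divide a joint path density by a marginal one [Rao and Teh, 2013; Xu, 2026], or (iii) invoke the Markov property of Poisson processes at stopping sets. The third route is that of Leclère *et al.* [2026], whose work is the closest to ours. Like them, we first reconstruct the hidden noise and then check that the algorithm replays it. The idea of regenerating unobserved events for a counterfactual also appears in [Noorbakhsh and Gomez Rodriguez, 2021].

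The statements proved here are known, and our contribution lies in the proofs.

1. We obtain the conditional law of the noise from the symmetry between heads and tails. This is the main simplification.
2. We deduce Theorem 1 by comparing the algorithm with the semantics along a single schedule. The whole proof imports two textbook facts about Poisson processes and no result of Laurent *et al.* It assumes only that the intervention is measurable and that the factual trace does not explode.
3. We prove Theorem 2, under the locality and finiteness conventions of its original proof, by following the last modification of a site in either trace. The gain here is more modest.

## 2 Motivating Example

We recall the semantics and the running example of Laurent *et al.*, and then locate the difficulty.

### 2.1 Background on Schedules and Traces

A model has an initial *mixture* (state) and countably many *event templates*. In Kappa, a template is a rule together with the agents it is applied to. Each template $e$ has a rate $\lambda_e>0$. In a mixture $m$, a finite set $R(m)$ of templates is *realizable*, and realizing $e\in R(m)$ yields the mixture $m\cdot e$.

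An *event* is a pair $(e,t)$ with $t>0$. A *trace* is a sequence of events at increasing times that can be realized in turn from the initial mixture. We treat it as a set of events. We write $\tau[t]$ for the mixture of $\tau$ after all events at times $\le t$, and $\tau[t^-]$ for its mixture just before $t$. A trace is *non-explosive* if it has finitely many events in every bounded interval.

Each template has a bell. A *schedule* is a set of events, called *rings*, with distinct times and with finitely many rings of each bell in every bounded interval. In the random schedule $\Sigma$, the bells ring as independent Poisson processes with rates $\lambda_e$.

An *intervention* $\iota$ is a measurable set of events, said to be *blocked*. The trace $\mathcal T_\iota(\sigma)$ is built from a schedule $\sigma$ by repeatedly moving to the next ring that is realizable in the current mixture, and realizing it unless it is blocked. We write $\mathcal T(\sigma)$ when nothing is blocked. The *factual* and *counterfactual* traces are

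$$T=\mathcal T(\Sigma),\qquad T_\iota=\mathcal T_\iota(\Sigma).$$

The task is to sample $T_\iota$ given $T=\tau$. As is implicit in the original paper, we take $T$ to be almost surely non-explosive. Section 3.3 explains why a finite observation is enough.

In the running example, a kinase binds a substrate ($b$) and can phosphorylate it while bound ($p$). The kinase can itself become phosphorylated ($pk$). It unbinds quickly before this happens ($u$) and slowly afterwards ($u^*$). We observe

$$\tau=b,\ u,\ pk,\ b,\ p,\ u^*,\ \dots$$

and block every occurrence of $pk$.

### 2.2 What Existing Proofs Require

Between the second $b$ and $p$, the template $u$ is not realizable in $\tau$, so the observation should say nothing about its bell. This needs proof. The periods in which a bell is ignored depend on $\Sigma$ itself, and $\{T=\tau\}$ has probability zero.

Appendix A of Laurent *et al.* asserts this property, together with the independence of the bells given $T=\tau$, and derives a waiting-time formula. The step from that formula to Theorem 1 is not written out.

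Leclère *et al.* [2026, Theorem 3.3] prove the corresponding property for thinned point processes. They show that the observed region is a stopping set and apply the spatial Markov property. Recent proofs of that property, which cover far more general settings, use the multivariate Mecke formula [Last *et al.*, 2021], combined with Laplace functionals [Last and Molchanov, 2026] or factorial moment measures [Khezeli, 2026]. The density route [Xu, 2026, Section S5.5] instead requires deriving the joint density of two coupled paths and identifying a quotient of densities with the law of the sampler.

None of this is needed for discrete randomness, because coins that have not been inspected remain fair. This is the principle of deferred decisions [Motwani and Raghavan, 1995]. It underlies exchange arguments in percolation (see [Gladkov, 2024]), and Baccelli and Khezeli [2026, Appendix B] apply a form of it to the marks of a Poisson process with the points held fixed. Our observation is that doubling the rates makes this principle sufficient for the points themselves.

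## 3 Sampling Counterfactual Traces

We use the following two standard facts.

**Coloring** [Kingman, 1993, Section 5.1]. If the points of a Poisson process of rate $2\lambda$ are colored red or blue by independent fair coins, then the red and the blue points form independent Poisson processes of rate $\lambda$.

**Memorylessness.** Let $t$ be a finite stopping time of a schedule distributed as $\Sigma$. Let $D$ be a finite nonempty set of templates determined by the rings up to $t$, and let $a=\sum_{e\in D}\lambda_e$. Given those rings, the next ring with template in $D$ arrives after an exponential delay of rate $a$. Independently of the delay, its template is $e$ with probability $\lambda_e/a$.

The second fact combines the race of exponential clocks [Norris, 1997, Theorem 2.3.3] with restarting at a stopping time [Protter, 2004, Theorem I.32]. It is already what justifies simulating $T$ by the method of Gillespie [1977].

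### 3.1 The Schedule Behind a Trace

Let $\tau$ be a non-explosive trace. Call an event *visible* if it lies in

$$V_\tau=\{(e,t): e\in R(\tau[t^-])\}.$$

Let $\Sigma'$ be an independent copy of $\Sigma$, and define

$$\Sigma_\tau=\tau\cup(\Sigma'\setminus V_\tau).$$

This schedule keeps the observed events and draws all invisible rings afresh.

**Proposition 1** (Conditional law of the schedule). *If $T$ is almost surely non-explosive, then $(T,\Sigma)$ and $(T,\Sigma_T)$ have the same law.*

The proof is in Appendix A. Since $\Sigma'$ is independent of $T$, the proposition says that the law of $\Sigma_\tau$ is a conditional law of $\Sigma$ given $T=\tau$. Conditional laws are unique only up to a null set of observations, and we fix this version. Thus $T_\iota\mid\{T=\tau\}$ has the law of $\mathcal T_\iota(\Sigma_\tau)$.

The schedule $\Sigma_\tau$ does not involve $\iota$, so the intervention may be chosen after inspecting all of $\tau$. This matters for interventions that block one observed event at its exact time.

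### 3.2 An Example

In the running example, let $\delta$ be the time between the second $b$ and $p$. During this interval $u^*$ and $p$ are visible, so their bells are silent in $\Sigma_\tau$. The template $u$ is invisible, so its bell rings afresh. The counterfactual kinase is unphosphorylated, and its bond therefore lasts through the interval with probability $\exp(-\lambda_u\delta)$.

Between $pk$ and the second $b$, the bell of $pk$ also rings afresh, but each of its rings is blocked and no counterfactual event occurs. The waiting-time formula of Laurent *et al.* (their Proposition 1) must therefore be read as counting blocked proposals too. We do not use that formula.

### 3.3 Correctness of Resimulation

Algorithm 1 is the algorithm of Laurent *et al.* in our notation. Their draw of a rule followed by a uniform divergent embedding appears here as a single draw of a template.

**Algorithm 1** (Counterfactual resimulation). Start with $t=0$ and with $m$ the initial mixture. While $t<t_{\mathrm{end}}$, repeat the following.

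1. Let $(e_{\mathrm f},t_{\mathrm f})$ be the first event of $\tau$ after $t$, with $t_{\mathrm f}=\infty$ if there is none. Let $D=R(m)\setminus R(\tau[t])$ and $\alpha'=\sum_{e\in D}\lambda_e$.
2. Draw $t_{\mathrm c}-t$ from the exponential law of rate $\alpha'$. Independently, draw $e_{\mathrm c}\in D$ with probability proportional to its rate. If $D$ is empty, set $t_{\mathrm c}=\infty$ instead.
3. Set $(e,t)$ to $(e_{\mathrm c},t_{\mathrm c})$ if $t_{\mathrm c}<t_{\mathrm f}$, and to $(e_{\mathrm f},t_{\mathrm f})$ otherwise. Stop if $t=\infty$.
4. If $e\in R(m)$ and $(e,t)$ is not blocked, replace $m$ by $m\cdot e$ and log $(e,t)$.

**Theorem 1** (Correctness). *For every non-explosive trace $\tau$ and every measurable intervention $\iota$, the log of Algorithm 1 and the trace $\mathcal T_\iota(\Sigma_\tau)$ have the same law on $(0,t_{\mathrm{end}}]$. Hence, when $T$ is almost surely non-explosive, the algorithm samples $T_\iota\mid\{T=\tau\}$ up to time $t_{\mathrm{end}}$.*

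The proof is in Appendix B.

Appendix A works on one window $(0,h]$ at a time and proves equality of laws on the event that $T$ is finite in that window. So the conclusion also holds when only the part of $T$ up to $t_{\mathrm{end}}$ is observed. In that form it applies even to models that can explode, as long as the observed trace is finite.

## 4 Enablement and Prevention

A mixture assigns a value to each *site*. When an event is realized, it *tests* some sites for the values they hold and *modifies* some sites by writing values to them. Other sites are unchanged. We make explicit a convention that the original proof also relies on.

**Locality.** In any mixture that passes the same tests, the event is realizable and makes the same modifications.

Accordingly, the existence of an agent counts as a site, and a site that is read in order to determine a side effect counts as tested.

A *counterfactual experiment* is a triple $(\tau,\iota,\tau')$ with $\tau=\mathcal T(\sigma)$ and $\tau'=\mathcal T_\iota(\sigma)$ for some schedule $\sigma$. The following relations are those of Laurent *et al.*

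**Definition 1** (Enablement and prevention). *Let $x$ be an event of one of the two traces that tests a site $s$ for a value $v$.*

- *The last event before $x$ in the same trace that sets $s$ to $v$* enables *$x$.*
- *The last event $y$ before $x$ in the other trace that sets $s$ to a value other than $v$* prevents *$x$, provided the trace of $x$ does not modify $s$ strictly between $y$ and $x$.*

**Theorem 2** (Completeness). *Assume locality, and let $(\tau,\iota,\tau')$ be a counterfactual experiment with non-explosive traces. Every event of $\tau\setminus\tau'$ is reached from a blocked event of $\tau$ by a directed path, possibly empty, of enablement and prevention arrows, in which the number of prevention arrows is even.*

The proof is in Appendix C. The backward descent and the parity argument come from Laurent *et al.* Their proof uses a characterization of valid experiments, selects a last modifying event in each trace, and compares the times of the two. Selecting one event from both traces together removes that comparison. It also covers the case where only one trace has modified the site, and it holds for every schedule, with no appeal to probability.

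## Conclusions and Future Work

Once a schedule of doubled rate is fixed, observing a finite factual trace means observing some of a family of fair coins. Resimulation amounts to tossing the remaining coins again and replaying the resulting schedule.

Proposition 1 does not mention the intervention. It can therefore serve as the starting point for samplers that handle other interventions, such as forcing an event or changing the effect of a rule. We have not addressed the efficient implementation of such samplers.

## A Proof of Proposition 1

For every schedule $\sigma$ and every non-explosive trace $\tau$,

$$\mathcal T(\sigma)=\tau\iff\sigma\cap V_\tau=\tau.\tag{1}$$

Indeed, if $\mathcal T(\sigma)$ and $\tau$ agree before time $t$, they have the same mixture just before $t$, so $\mathcal T(\sigma)$ and $\sigma\cap V_\tau$ agree at time $t$. This gives the forward implication directly. For the converse, apply it at the first time where $\mathcal T(\sigma)$ and $\tau$ would differ.

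*Proof of the proposition.* The two laws are determined by their restrictions to bounded time windows, and none of our constructions looks ahead in time. So we may cut all schedules and traces at a finite time $h$.

By the coloring fact, we can generate $\Sigma$ and $\Sigma'$ as the red and blue rings of one schedule $\Pi$ with doubled rates. The coins, indexed by bell and ring number, are independent of $\Pi$. It therefore suffices to prove the claim with $\Pi$ held fixed.

Now $T$ is a finite subset of the countable set $\Pi$, so it takes only countably many values. Let $\tau$ be a value of positive probability. By (1), the event $T=\tau$ says that the red rings in $V_\tau$ are exactly those of $\tau$. This condition involves only the coins in $V_\tau$. Given $T=\tau$, the coins outside $V_\tau$ are thus still independent and fair.

By the symmetry between red and blue, $\Sigma\setminus V_\tau$ and $\Sigma'\setminus V_\tau$ have the same law given $T=\tau$. Adding $\tau=\Sigma\cap V_\tau$ to each shows that $\Sigma$ and $\Sigma_\tau$ do too. Summing over $\tau$ finishes the proof. □

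## B Proof of Theorem 1

*Proof.* Fix $\tau$ and $\iota$. Almost surely no ring of $\Sigma'$ is simultaneous with an event of $\tau$, so $\Sigma_\tau$ is a schedule.

Implement step 2 by taking $(e_{\mathrm c},t_{\mathrm c})$ to be the first ring of $\Sigma'$ after $t$ with template in $D$. A candidate that loses in step 3 is discarded. Hence, at the start of each iteration, $t$ is a stopping time of $\Sigma'$, and all values so far of $t$, $m$ and the log are determined by the rings up to $t$. By memorylessness, this implementation leaves the law of the log unchanged.

Consider an iteration that starts at time $t$. In the interval $(t,t_{\mathrm f})$, the rings of $\Sigma_\tau$ are the rings of $\Sigma'$ with template outside $R(\tau[t])$. Those realizable in $m$ are exactly those with template in $D$. If $t_{\mathrm f}$ is finite, the ring of $\Sigma_\tau$ at that time is $(e_{\mathrm f},t_{\mathrm f})$. So step 3 advances to a ring of $\Sigma_\tau$, or to $\infty$, and passes over only rings that are not realizable in $m$. Step 4 treats the ring reached exactly as $\mathcal T_\iota$ does. By induction, the log equals $\mathcal T_\iota(\Sigma_\tau)$ up to the current time.

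It remains to check that no event before $t_{\mathrm{end}}$ is missed. If the log is infinite, it is the whole sequence $\mathcal T_\iota(\Sigma_\tau)$. Otherwise $m$ is eventually constant, and each later iteration stops or consumes an event of $\tau$ or a ring with template in the finite set $R(m)$. Only finitely many of these precede $t_{\mathrm{end}}$, so the loop reaches $t_{\mathrm{end}}$.

The second assertion of the theorem now follows from Proposition 1. □

## C Proof of Theorem 2

*Proof.* Regard an event common to both traces as having one occurrence in each. Call an occurrence *matched* if the same event occurs in the other trace with the same modifications. We show that every unmatched occurrence $x$ that is not blocked is enabled or prevented by an earlier unmatched occurrence.

The ring $x$ belongs to the shared schedule and is not blocked. By locality, it would be matched if the other trace passed its tests. So just before $x$, some site $s$ has the tested value $v$ in the trace of $x$ and a different value in the other trace. The traces start from the same mixture, so $s$ has been modified. Let $y$ be a latest occurrence before $x$, in either trace, that modifies $s$.

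Then $y$ is unmatched, since otherwise the traces would agree on $s$ just before $x$. If $y$ is in the trace of $x$, it sets $s$ to $v$ and enables $x$. If not, it sets $s$ to another value, nothing modifies $s$ between $y$ and $x$, and $y$ prevents $x$.

An event of $\tau\setminus\tau'$ is unmatched and has finitely many occurrences before it. Repeating the step above therefore leads back to a blocked event, which must lie in $\tau$. Enablement arrows stay within a trace and prevention arrows switch traces. Both ends of the path are in $\tau$, so the number of prevention arrows is even. □

*Remark.* One could read prevention more strictly, requiring $y$ to be the last event that changes $s$ *from* $v$ to another value. In that case, take $y$ to be a latest occurrence before $x$ that either does this in the other trace or sets $s$ to $v$ in the trace of $x$. One exists because the initial values agree. From just after $y$ until $x$, the site is unmodified and equal to $v$ in the trace of $x$, and it differs from $v$ in the other trace. So $y$ is again unmatched and enables or prevents $x$.

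## References

[Baccelli and Khezeli, 2026] François Baccelli and Ali Khezeli. Indistinguishability in one-or-two-ended forests on unimodular random graphs. arXiv:2603.19717, 2026.

[Danos *et al.*, 2007] Vincent Danos, Jérôme Feret, Walter Fontana, Russell Harmer, and Jean Krivine. Rule-based modelling of cellular signalling. In *CONCUR*, 2007.

[Gillespie, 1977] Daniel T. Gillespie. Exact stochastic simulation of coupled chemical reactions. *Journal of Physical Chemistry*, 81(25):2340–2361, 1977.

[Gladkov, 2024] Nikita Gladkov. Percolation inequalities and decision trees. arXiv:2408.08457, 2024.

[Khezeli, 2026] Ali Khezeli. On stopping sets and continuous-time decision trees. arXiv:2610.22011, 2026.

[Kingman, 1993] J. F. C. Kingman. *Poisson Processes*. Oxford University Press, 1993.

[Last and Molchanov, 2026] Günter Last and Ilya Molchanov. Efron type identities for stopping sets and Poisson hulls. arXiv:2608.06038, 2026.

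[Last *et al.*, 2021] Günter Last, Giovanni Peccati, and D. Yogeshwaran. Phase transitions and noise sensitivity on the Poisson space via stopping sets and decision trees. arXiv:2101.07180, 2021.

[Laurent *et al.*, 2018] Jonathan Laurent, Jean Yang, and Walter Fontana. Counterfactual resimulation for causal analysis of rule-based models. In *IJCAI*, pages 1882–1890, 2018.

[Leclère *et al.*, 2026] Joseph Leclère, Youssef Ouazzani Chahdi, Mathieu Rosenbaum, and Grégoire Szymanski. Exact conditional simulation of point processes: Application to pathwise market impact estimation. arXiv:2607.03239, 2026.

[Motwani and Raghavan, 1995] Rajeev Motwani and Prabhakar Raghavan. *Randomized Algorithms*. Cambridge University Press, 1995.

[Noorbakhsh and Gomez Rodriguez, 2021] Kimia Noorbakhsh and Manuel Gomez Rodriguez. Counterfactual temporal point processes. arXiv:2111.07603, 2021.

[Norris, 1997] James R. Norris. *Markov Chains*. Cambridge University Press, 1997.

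[Pearl, 2009] Judea Pearl. *Causality*. Cambridge University Press, 2009.

[Protter, 2004] Philip E. Protter. *Stochastic Integration and Differential Equations*. Springer, second edition, 2004.

[Rao and Teh, 2013] Vinayak Rao and Yee Whye Teh. Fast MCMC sampling for Markov jump processes and extensions. *Journal of Machine Learning Research*, 14, 2013. arXiv:1208.4818.

[Xu, 2026] Zihan Xu. Information-computation inversion in pseudo-marginal MCMC. arXiv:2608.19718, 2026.
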